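# The Minimax Error of Few-Pass ERM for Smooth Objectives, With and Without Rényi Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a smooth, strongly convex empirical risk on $n$ records can be minimized with a given number of gradient evaluations. For a fixed condition number and any fixed $K\ge1$, the minimax squared error after $Kn$ evaluations is
$$\Theta\big(n^{-(K+1)+1/(K+1)}\big),$$
that is, $n^{-3/2}, n^{-8/3}, n^{-15/4},\dots$ We also find the order of the error at all budgets in between. The bounds match without logarithmic factors and cover all randomized algorithms, in dimension $d$ at least a constant times $\log n$. Every method that spends its budget on $K$ complete epochs is polynomially suboptimal.

Requiring $(\alpha,\epsilon)$-Rényi differential privacy adds $\Theta(\min\{1,d/(\epsilon n^2)\})$ to the error, and output perturbation with randomized sensitivity attains the total. In particular, $n$ evaluations suffice for the optimal private error exactly when $d/\epsilon=\Omega(\sqrt n)$.

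## 1 INTRODUCTION

Chen, Lee and Kifer [6] proposed a private form of stochastic gradient descent (SGD) that permutes the data once, sweeps through it in epochs, periodically restarts its step size, and adds Gaussian noise to the result. One of their reasons for choosing SGD is that it needs few passes over a large dataset. Their evidence on accuracy is experimental. We ask what a pass is worth under their assumptions: what is the smallest error attainable with $n$, $2n$, or any other number of gradient evaluations?

Identify each record with its loss $f_i$. Empirical risk minimization (ERM) seeks
$$w^*=\arg\min_{w\in\Theta}F(w),\qquad F=\frac1n\sum_{i=1}^n f_i .$$
Write the budget as $N=Kn+k$, with $K\ge1$ and $-n/2\le k<n/2$, and let $\omega=n^{K/(K+1)}$. We show that the minimax value of $\mathbb E\|w-w^*\|^2$ has order
$$
r(N)=n^{-K}\times\begin{cases}(|k|/n)^K & k\le-\omega,\\ 1/\omega & |k|<\omega,\\ 1/k & k\ge\omega.\end{cases}\tag{1}
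$$
The error therefore follows a staircase. It drops by a factor of $n$ around each multiple of $n$, with a plateau of width $\omega$ inside each drop.

The optimal algorithms have two features. First, they store gradients and revisit records in order to estimate how stale the stored values are. Second, they pay for these visits by leaving some records out of the last pass. The exponent $K/(K+1)$ balances the two resulting errors.

Our contributions are the following.

- We give an algorithm with error $O(r(N))$ for every fixed $K$.
- We attain the optimal private error at every budget $N\ge n/2$ with a single addition of Gaussian noise. The analysis uses the randomized sensitivity of [6].
- We prove matching lower bounds for adaptive randomized algorithms with unlimited memory.
- We show that $K$ complete epochs lose a factor of at least $n^{1/(K(K+1))}/\log^2n$, whatever the order, step sizes and averaging.

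Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 gives the algorithms and Section 5 the lower bounds. The proofs are in the supplementary material after the references.

## 2 RELATED WORK

Bassily et al. [3] established optimal rates for private ERM with unrestricted computation. Wu et al. [23] applied output perturbation to permuted SGD, and Chen et al. [6] used the permutation to make the sensitivity a random variable. For smooth, strongly convex losses with a fixed condition number, the private methods of Wang et al. [21] and Lowy and Razaviyayn [17] use logarithmically many passes. The single-pass methods of [9, 7] target population risk, where a sampling error is unavoidable.

Without privacy, variance reduction [13, 8] converges linearly. The closest result to ours is that of Hannah et al. [12]. For a fixed condition number, they reach error $\Delta$ with $O(n+n\log(1/\Delta)/\log n)$ evaluations, and this is optimal up to a constant factor within restricted classes of algorithms [2, 12, 11]. Other lower bounds cover deterministic algorithms [1] and, in the ill-conditioned regime, randomized ones [22]. A constant factor in the number of evaluations only places the error after $K$ passes at $n^{-\Theta(K)}$. To our knowledge the exponent was not known, even for $K=1$.

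Constant-step shuffled SGD has worst-case last-iterate error $\Omega(1/n)$ after any fixed number of epochs [19]; see [16] for recent upper bounds. For i.i.d. data, ROOT-SGD [15] and extrapolated SGD [20] match the root mean squared error of ERM up to $O(n^{-3/4})$. Those results assume a Lipschitz Hessian and use two gradients per sample.

We borrow gradient tables [8], importance sampling [24] and growing batches [10, 9]. Lower bounds in which coordinates must be discovered one after another appear in [22, 5]. In our version, each discovery requires visiting all but a prescribed number of records, and two such chains run side by side.

## 3 PRELIMINARIES

We write $\lesssim$, $\gtrsim$ and $\asymp$ for comparisons up to constants that depend only on $K$ and on the parameters $\mu,L,R,\alpha$ below. Throughout, $n$ exceeds a constant of this kind.

### 3.1 Rényi Differential Privacy

Two datasets are neighbors if they differ in one record.

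**Definition 1** (RDP [18]). A mechanism $\mathcal M$ is $(\alpha,\epsilon)$-RDP if $\mathrm D_\alpha(\mathcal M(D)\|\mathcal M(D'))\le\epsilon$ for all neighbors $D,D'$, where $\mathrm D_\alpha(P\|Q)=\frac1{\alpha-1}\log\mathbb E_Q(dP/dQ)^\alpha$.

We fix $\alpha\ge2$ and take $0<\epsilon\le1$. The next statement is Lemma 3 of [6], applied to Gaussian mechanisms.

**Lemma 1** (Randomized sensitivity [6]). *Let $\pi$ be drawn from a finite set independently of the data, and let $\mathcal M(D)=A_\pi(D)+\mathcal N(0,\sigma^2I)$ with each $A_\pi$ deterministic. For every pair $D,D'$,*
$$e^{(\alpha-1)\mathrm D_\alpha(\mathcal M(D)\|\mathcal M(D'))}\le\mathbb E_\pi\exp\Big(\frac{\alpha(\alpha-1)}{2\sigma^2}\|A_\pi(D)-A_\pi(D')\|^2\Big).$$

For a random vector $X$, let $\|X\|_\psi=\inf\{c:\mathbb Ee^{\|X\|^2/c^2}\le2\}$. This is a norm, and it dominates $\|X\|_{L^2}$.

### 3.2 Convex Empirical Risk Minimization

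Let $\Theta\subset\mathbb R^d$ be closed and convex with nonempty interior, and let $\Pi$ be the projection onto it. Fix $0<\mu<L$ and $R>0$. As in [6], every loss satisfies four conditions on $\Theta$.

1. It is continuously differentiable, with a continuous Hessian outside a null set.
2. Its gradient is $L$-Lipschitz.
3. It is $\mu$-strongly convex.
4. Its gradient has norm at most $R$.

These imply $\operatorname{diam}\Theta\le2R/\mu$. Also, $w^*=\Pi(w^*-\eta\nabla F(w^*))$ for every $\eta>0$.

**Lemma 2** (Contraction, see [6, Lemma 2]). *If $f$ is a convex combination of losses, then $w\mapsto w-\nabla f(w)/L$ is $\rho$-Lipschitz on $\Theta$, where $\rho=1-\mu/L$.*

### 3.3 Gradient Budgets

A *query* $(i,w)$ returns $f_i(w)$ and $\nabla f_i(w)$. An algorithm with budget $N$ accesses the data only through at most $N$ queries, chosen adaptively and possibly at random. Its *error* is the supremum of $\mathbb E\|w-w^*\|^2$ over all datasets of losses satisfying Conditions 1–4.

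When $w^*$ is interior, as in all our hard instances, the squared distance is within constant factors of $F(w)-F(w^*)$. Our upper bounds hold for every $\Theta$ and use only gradients. Our lower bounds take $\Theta$ to be the ball of radius $R/(\mu+L)$.

## 4 ALGORITHMS

Each algorithm sets aside $m$ records and spends $O(\ell)$ queries on revisits. Let $M=\max\{|k|,\omega\}$, let $\gamma>0$ be a sufficiently small constant, and put
$$\ell=\lfloor\gamma M\rfloor,\qquad m=\begin{cases}0&k\ge\omega,\\ \lceil3M/2\rceil&k<\omega.\end{cases}$$
These choices give $m\le 4n/5$ and
$$\ell\gtrsim\max\{m,\sqrt n\},\qquad Kn-m+\tfrac M2\le N,\qquad n^{-K}\Big(\big(\tfrac mn\big)^K+\tfrac1\ell\Big)\lesssim r(N).\tag{2}$$

### 4.1 About One Pass

We start with $K=1$. Let $\lambda=\rho^{-1/2}$ and $T=\lceil\log n/\log(1/\rho)\rceil$. Algorithm 1 sweeps through growing batches and stores each gradient. Most of these gradients are computed at distance about $n^{-1/2}$ from $w^*$. A sample of about $\ell$ records then estimates their average staleness to within $(n\ell)^{-1/2}$.

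> **Algorithm 1: Sweep, revisit and perturb**
>
> 1. Permute the records uniformly. Let $B_0$ be the last $m$, and set $g_i=0$ on $B_0$.
> 2. Cut the rest into as many consecutive batches $B_1,\dots,B_J$ of sizes $\lceil\lambda^j\rceil$ as fit, adding the remainder to $B_J$. Let $n_j=|B_j|$, $\phi_0=1$, and $\phi_j=(n_j/n)^{1/4}$ for $j\ge1$.
> 3. Fix $a_1\in\Theta$. For $j=1,\dots,J$, store $g_i=\nabla f_i(a_j)$ for $i\in B_j$, and set $a_{j+1}=\Pi\big(a_j-\frac1{Ln_j}\sum_{i\in B_j}g_i\big)$.
> 4. Set $w_1=a_J$. For $t=1,\dots,T$, let $\ell_t=\ell\lambda^{t-T}$. From each nonempty $B_j$, draw a uniform subset $S_j$ of size $\min\{n_j,\lceil\ell_t\phi_j\rceil\}$. Set $w_{t+1}=\Pi(w_t-G_t(w_t)/L)$, where
> $$G_t(w)=\frac1n\sum_ig_i+\sum_j\frac{n_j}{n|S_j|}\sum_{i\in S_j}\big(\nabla f_i(w)-g_i\big).$$
> 5. Return $\Pi(w_{T+1}+\mathcal N(0,\sigma^2I))$.

**Proposition 1.** *For $n/2\le N<3n/2$, Algorithm 1 makes at most $N$ queries, and $\mathbb E\|w_{T+1}-w^*\|^2\lesssim r(N)$.*

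### 4.2 Randomized Sensitivity

A revisited record can have weight about $1/\ell$, which may be as large as $n^{-1/2}$. A worst-case sensitivity bound would therefore call for far too much noise. However, this weight multiplies a difference of two gradients of the same record, taken at points that are typically $n^{-1/2}$ apart. The product is $O(1/n)$ with sub-Gaussian tails, which is what Lemma 1 needs.

**Proposition 2.** *Run Algorithm 1 on two neighbors with the same permutation and subsets. Then $\|w_{T+1}-w'_{T+1}\|_\psi\le\Lambda/n$ for a constant $\Lambda$. With $\sigma^2=\alpha(\alpha-1)\Lambda^2/(\epsilon n^2)$, the algorithm is $(\alpha,\epsilon)$-RDP and has error*
$$\lesssim r(N)+\min\{1,d/(\epsilon n^2)\}.$$

### 4.3 SGD with Restarts

For larger $K$ we drop privacy, since its cost already dominates $r(N)$. Each pass must now improve the iterate and refresh the table with the same queries. We restart SGD with steps of order $1/t$, and reuse the earlier answer whenever a record is drawn twice. Let $\kappa=L/\mu$ and $t_0=\lceil256\kappa^2\rceil$.

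> **Algorithm 2: Restart$(g,p,w,T)$**
>
> Set $w_1=w$. For $t=1,\dots,T$:
>
> 1. Draw $i\sim p$. If this is its first draw in this call, query $h_i=\nabla f_i(w_t)$. Otherwise keep $h_i$.
> 2. With $\eta_t=4/(\mu(t+t_0))$, set
> $$w_{t+1}=\Pi\Big(w_t-\eta_t\Big[\frac1n\sum_jg_j+\frac{h_i-g_i}{np_i}\Big]\Big).$$
>
> Return $w_{T+1}$.

Say that a random input $(g,p,w)$ has *level* $V$ if all $p_i\ge1/(4n)$ and
$$\mathbb E\|w-w^*\|^2\le V,\qquad\mathbb E\sum_i\frac{\|g_i-\nabla f_i(w^*)\|^2}{n^2p_i}\le V .$$

**Lemma 3.** *If the input has level $V$ and $T\le n/(32\kappa)$, then $\mathbb E\|w_t-w^*\|^2\lesssim V/t$ for all $t\le T+1$.*

Records drawn early in a pass leave poor table entries, so the next pass samples them more often. The records set aside are refreshed last, at a more accurate point. This is what allows the final pass to omit their refresh.

> **Algorithm 3: Restarted SGD with a gradient table**
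>
> Fix a set $U$ of $m$ records. Start with $g=0$, uniform $p$, and any $w\in\Theta$. For $j=1,\dots,K$:
>
> 1. Set $w\leftarrow$ Restart$(g,p,w,\lfloor\gamma n\rfloor)$.
> 2. For $i\notin U$, set $g_i=h_i$ if $i$ was drawn in step 1. Otherwise query $g_i=\nabla f_i(w)$.
> 3. Set $p_i=p_0+1/(4\sqrt{nt})$ if $i\notin U$ was first drawn at time $t$. Set $p_i=p_0$ for all other records, with $p_0$ chosen so that $\sum_{i=1}^np_i=1$.
> 4. Let $p'$ be the equal mixture of $p$ and the uniform distribution on $U$, or $p'=p$ if $m=0$. Set $w\leftarrow$ Restart$(g,p',w,\ell)$.
> 5. If $j<K$, query $g_i=\nabla f_i(w)$ for all $i\in U$.
>
> Return $w$.

The sequence of indices does not depend on the data. We draw it in advance, and redraw it until it calls for at most $N$ queries.

**Proposition 3.** *For every fixed $K\ge1$, Algorithm 3 has error $\lesssim r(N)$.*

## 5 LOWER BOUNDS

After rescaling, $\Theta$ is the unit ball, $R=2$, and $\mu<1<L$. The hard losses are small perturbations of $\|w\|^2/2$. Let $q=\lceil\log_2(100(K+1)(N+1))\rceil$, and assume $d\ge2Kq+1$.

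### 5.1 Chains of Gates

Fix a smooth radial cutoff $\chi$ with values in $[0,1]$, equal to $1$ for $\|x\|\le1/2$ and to $0$ for $\|x\|\ge1$. Its first two derivatives are bounded independently of the dimension. Let $\delta\le1/15$ be a small positive constant.

A *chain of length $K$ and threshold $m$*, where $1\le m\le n$, uses coordinate blocks $x_1,\dots,x_K\in\mathbb R^q$. Draw independent vectors $u_{ij}$ uniformly from $[-q^{-1/2},q^{-1/2}]^q$. Define radii, centers and perturbations by
$$s_j=\Big(\frac{\delta^2\sqrt m}{n}\Big)^j,\qquad c_j=\frac{\delta s_{j-1}}n\sum_iu_{ij},$$
$$P_i(w)=\sum_{j=1}^K\delta s_{j-1}\langle u_{ij},x_j\rangle\,\chi\Big(\frac{x_j}{s_{j-1}}\Big)\,\chi\Big(\frac{x_{j-1}-c_{j-1}}{s_{j-1}}\Big),$$
omitting the last factor for $j=1$.

A query *opens gate $j$* if $\|x_j-c_j\|<s_j$. Count the output as query $N+1$. Let $\tau_j$ be the first query that opens gate $j$, or $\infty$ if none does, and let $\tau_0=1$. The vector $u_{ij}$ is visible only behind gate $j-1$, and finding gate $j$ takes nearly all of these vectors.

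**Lemma 4.** *Let $f_i=\|w\|^2/2-P_i-Q_i$. Suppose that $Q_i$ is a sum of smooth terms built from the centers and from randomness independent of the $u_{ij}$, and that each term involving $c_j$ vanishes where $\|x_j-c_j\|\ge s_j$. With probability at least $0.99$, the following holds for all $j\ge1$. If $\tau_j<\infty$, then $\tau_{j-1}<\tau_j$, and queries $\tau_{j-1},\dots,\tau_j-1$ touch more than $n-m$ distinct records.*

### 5.2 A Hidden Bias

One chain gives the first case of (1). For the other two, we add a second chain whose last gate cannot open until the budget is nearly spent. Behind that gate each record carries a random sign, and the minimizer depends on whether the signs have a bias of order $m^{-1/2}$.

A random affine function nearly hides each sign from a single query, so detecting the bias takes many repeat visits. The first chain leaves room for only $O(m)$ of them.

**Proposition 4.** *Every algorithm with budget $N$ has error $\gtrsim r(N)$.*

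A *$K$-epoch algorithm* makes $K$ consecutive groups of $n$ queries, each group touching every record once. The order and the query points may be adaptive. This class includes the algorithms of [6] run for $K$ epochs.

**Proposition 5.** *Every $K$-epoch algorithm has error $\gtrsim n^{-(K+1)+1/K}/\log^2n$.*

### 5.3 The Cost of Privacy

The last ingredient is the RDP form of a standard fingerprinting bound [3, 4, 14], which we include for completeness.

**Lemma 5.** *If $d\ge10^4$, every $(\alpha,\epsilon)$-RDP algorithm has error $\gtrsim\min\{1,d/(\epsilon n^2)\}$, whatever its budget.*

Propositions 1–4 and Lemma 5 give the main result. For a private budget of $3n/2$ or more, run Algorithm 1 with the largest budget it accepts, where $r\lesssim n^{-2}$.

**Theorem 1.** *For each $K\ge1$ there is a constant $C$ such that, whenever $n\ge C$ and $d\ge C\log n$, the minimax error with budget $N=Kn+k$ is*
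$$\asymp r(N)\quad\text{over all algorithms},$$
$$\asymp r(N)+\min\Big\{1,\frac d{\epsilon n^2}\Big\}\quad\text{over }(\alpha,\epsilon)\text{-RDP algorithms}.$$

Thus the optimal private error takes $n+\Theta(n\epsilon/d)$ queries when $d/\epsilon\ll\sqrt n$. It takes $n-\Theta(d/\epsilon)$ queries when $\sqrt n\ll d/\epsilon\ll n$.

## 6 CONCLUSIONS

We found the order of the minimax error of smooth, strongly convex ERM for budgets from half a pass to any fixed number of passes, with and without Rényi differential privacy. Output perturbation with randomized sensitivity is optimal throughout this range, while spending a budget of $Kn$ on complete epochs is suboptimal for the optimization error. We have not optimized the dependence on $K$, $\alpha$ or the condition number. Our algorithms store $n$ gradients, and our lower bounds leave open dimensions below order $\log n$.

## References

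[1] A. Agarwal and L. Bottou. A lower bound for the optimization of finite sums. *ICML*, 2015.

[2] Y. Arjevani and O. Shamir. Dimension-free iteration complexity of finite sum optimization problems. *NeurIPS*, 2016.

[3] R. Bassily, A. Smith, and A. Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. *FOCS*, 2014.

[4] M. Bun, T. Steinke, and J. Ullman. Make up your mind: The price of online queries in differential privacy. *SODA*, 2017.

[5] Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

[6] C. Chen, J. Lee, and D. Kifer. Rényi differentially private ERM for smooth objectives. *AISTATS*, 2019.

[7] C. Choquette-Choo, A. Ganesh, and A. Thakurta. Optimal rates for $O(1)$-smooth DP-SCO with a single epoch and large batches. arXiv:2406.02716.

[8] A. Defazio, F. Bach, and S. Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. *NeurIPS*, 2014.

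[9] V. Feldman, T. Koren, and K. Talwar. Private stochastic convex optimization: Optimal rates in linear time. *STOC*, 2020.

[10] M. Friedlander and M. Schmidt. Hybrid deterministic-stochastic methods for data fitting. *SIAM Journal on Scientific Computing*, 2012.

[11] Y. Han, G. Xie, and Z. Zhang. Lower complexity bounds of finite-sum optimization problems: The results and construction. *JMLR*, 2024.

[12] R. Hannah, Y. Liu, D. O'Connor, and W. Yin. Breaking the span assumption yields fast finite-sum minimization. *NeurIPS*, 2018.

[13] R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.

[14] G. Kamath and J. Ullman. A primer on private statistics. arXiv:2005.00010.

[15] C. J. Li, W. Mou, M. Wainwright, and M. Jordan. ROOT-SGD: Sharp nonasymptotics and near-optimal asymptotics in a single algorithm. arXiv:2008.12690.

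[16] J. Li. Centered permutation prefixes for SGD with random reshuffling: Sharp rates, Hölder geometry, and composite proximal extensions. arXiv:2609.04578.

[17] A. Lowy and M. Razaviyayn. Output perturbation for differentially private convex optimization: Faster and more general. arXiv:2102.04704.

[18] I. Mironov. Rényi differential privacy. *CSF*, 2017.

[19] I. Safran and O. Shamir. How good is SGD with random shuffling? *COLT*, 2020.

[20] M. Sheshukova, D. Belomestny, A. Durmus, E. Moulines, A. Naumov, and S. Samsonov. Nonasymptotic analysis of stochastic gradient descent with the Richardson–Romberg extrapolation. arXiv:2410.05106.

[21] D. Wang, M. Ye, and J. Xu. Differentially private empirical risk minimization revisited: Faster and more general. *NeurIPS*, 2017.

[22] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

[23] X. Wu, F. Li, A. Kumar, K. Chaudhuri, S. Jha, and J. Naughton. Bolt-on differential privacy for scalable stochastic gradient descent-based analytics. *SIGMOD*, 2017.

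[24] P. Zhao and T. Zhang. Stochastic optimization with importance sampling for regularized loss minimization. *ICML*, 2015.

# SUPPLEMENTARY MATERIAL

Write $e_i=g_i-\nabla f_i(w^*)$. A bar denotes an average over all records, or over the set in its subscript.

## A PROOFS FOR ALGORITHM 1

We use a standard sampling fact. If $S$ is a uniform subset of given size of a finite set $B$, and $\|z_i\|\le H$ on $B$, then
$$\|\bar z_S-\bar z_B\|_\psi\lesssim H/\sqrt{|S|}.\tag{3}$$
Indeed, the variance formula gives $\mathbb E\|\bar z_S-\bar z_B\|\le H/\sqrt{|S|}$. Revealing the draws one at a time gives a Doob martingale for this norm with increments at most $2H/|S|$, so Azuma's inequality yields (3).

Note that $n_j\asymp\lambda^j$ for $j\ge1$, that $n_J\asymp n$, and that $\rho\lambda^{3/2}<1$. The sums below are therefore geometric.

**Proof of Proposition 1.** The number of queries is at most
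$$n-m+\sum_{t,j}(\ell_t\phi_j+1)\le n-m+O(\ell+\log^2n),$$
with an implied constant independent of $\gamma$. For small $\gamma$ this is at most $n-m+M/2\le N$.

Lemma 2 and the fixed-point property of $w^*$ give
$$\|a_{j+1}-w^*\|\le\rho\|a_j-w^*\|+\frac1L\Big\|\frac1{n_j}\sum_{i\in B_j}\nabla f_i(w^*)-\nabla F(w^*)\Big\|.$$
Each $B_j$ is marginally a uniform subset of the records. By (3) and the triangle inequality,
$$\|a_j-w^*\|_\psi\lesssim\rho^j+\sum_{l<j}\rho^{j-l}n_l^{-1/2}\lesssim n_j^{-1/2}.\tag{4}$$

The weights of the sampled losses in $G_t$ sum to one, so Lemma 2 also gives
$$\|w_{t+1}-w^*\|\le\rho\|w_t-w^*\|+\|Y_t\|/L,\tag{5}$$
where
$$Y_t=G_t(w^*)-\nabla F(w^*)=\sum_j\frac{n_j}n(\bar e_{B_j}-\bar e_{S_j}).$$
We have $\|e_i\|\le R$ on $B_0$, and $\|e_i\|\le L\|a_j-w^*\|$ on $B_j$ for $j\ge1$. Term $j$ vanishes if $S_j=B_j$, and otherwise $|S_j|\ge\ell_t\phi_j$. Applying (3) conditionally on the permutation, and then (4),
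$$\|Y_t\|_{L^2}\lesssim\ell_t^{-1/2}\Big(\frac mn+n^{-1/2}\sum_{j\ge1}(n_j/n)^{3/8}\Big)\lesssim\ell_t^{-1/2}\Big(\frac mn+n^{-1/2}\Big).$$
Unroll (5), and use $\rho^T\le1/n$ and $m\lesssim\ell$. This gives
$$\mathbb E\|w_{T+1}-w^*\|^2\lesssim\frac m{n^2}+\frac1{n\ell},$$
and (2) finishes the proof. ∎

**Proof of Proposition 2.** We first need a cruder bound on the iterates in the stronger norm. Bound the terms $j\ge1$ of $Y_t$ by $2L(n_j/n)\|a_j-w^*\|$, and the term $j=0$ by (3). Then
$$\|Y_t\|_\psi\lesssim n^{-1/2}+\frac m{n\sqrt{\ell_t}}\lesssim n^{-1/2}\lambda^{(T-t)/2}.$$
Together with (4) and (5), this gives
$$\|w_t-w^*\|_\psi\lesssim n^{-1/2}\lambda^{(T-t)/2}.\tag{6}$$

Now compare the two runs. If the changed record lies in $B_0$, then $a_j=a_j'$ for all $j$. If it lies in $B_l$ with $l\ge1$, these points agree for $j\le l$, and Lemma 2 gives $\|a_j-a_j'\|\lesssim\rho^{j-l}/n_l$ for $j>l$. In both cases,
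$$\sum_{j=1}^Jn_j\|a_j-a'_j\|\lesssim1.\tag{7}$$

Pass from $G_t(w_t)$ to $G'_t(w_t)$ in two steps.

First replace the record, holding the points $a_j$ fixed. The table average changes by at most $2R/n$. If the record is sampled from $B_j$, its weight is at most $1/n+n_j/(n\ell_t\phi_j)$. Both versions of its gradient difference have norm at most $L\|w_t-a_j\|$, or at most $R$ when $j=0$.

Then replace the points $a_j$ by $a_j'$. By smoothness and (7), this changes the estimate by $O(1/n)$. Altogether,
$$\|G_t(w_t)-G'_t(w_t)\|\lesssim\frac1n+\frac1{\ell_t}\Big(\frac mn+\sum_{j\ge1}(n_j/n)^{3/4}\|w_t-a_j\|\Big).$$
By (4), (6) and $\ell\gtrsim\max\{m,\sqrt n\}$, the right side has $\psi$-norm $\lesssim\lambda^{3(T-t)/2}/n$.

Lemma 2, applied to the second run, gives
$$\|w_{t+1}-w'_{t+1}\|\le\rho\|w_t-w'_t\|+\|G_t(w_t)-G'_t(w_t)\|/L.$$
Since $\rho\lambda^{3/2}<1$ and $\rho^T\le1/n$, unrolling proves the bound $\Lambda/n$.

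For the stated $\sigma$, Jensen's inequality bounds the right side of Lemma 1 by $2^{\epsilon/2}$. Hence $\mathrm D_\alpha\le\epsilon$. The noise adds $d\sigma^2$ to the squared error. The final projection preserves privacy, does not increase the error, and caps it at $(\operatorname{diam}\Theta)^2$. ∎

## B PROOFS FOR ALGORITHMS 2 AND 3

**Proof of Lemma 3.** Let $x_t=w_t-w^*$ and $t'=t+t_0$, and put $A=V\max\{32/\mu^2,1+t_0\}$. We prove $\mathbb E\|x_t\|^2\le A/t'$ by induction. The case $t=1$ holds by assumption.

Condition on the past at time $t$. For each $i$, let $y_i$ be the value of $h_i-\nabla f_i(w^*)$ that would be used if $i$ were drawn. By the fixed-point property,
$$\|x_{t+1}\|\le\|x_t-\eta_tZ\|,\qquad Z=\Big(\bar e-\frac{e_i}{np_i}\Big)+\frac{y_i}{np_i},\quad i\sim p.$$
The conditional mean of $Z$ is $\bar y$.

At least $n/2$ records are still undrawn. For these, $\langle x_t,y_i\rangle\ge\mu\|x_t\|^2$ and $\|y_i\|\le L\|x_t\|$. Each other record has $\|y_i\|\le L\|x_s\|$ for its own first-draw time $s<t$. By Cauchy–Schwarz and the induction hypothesis, $\sum_{s<t}\mathbb E\|x_t\|\|x_s\|\le2A$. Therefore
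$$\mathbb E\langle x_t,Z\rangle\ge\frac\mu2\,\mathbb E\|x_t\|^2-\frac{2LA}n.$$
Since $p_i\ge1/(4n)$, we also have
$$\mathbb E\|Z\|^2\le2V+\frac8n\sum_i\mathbb E\|y_i\|^2\le2V+\frac{16L^2A}{t_0}.$$
Substituting $\eta_t=4/(\mu t')$ gives
$$\mathbb E\|x_{t+1}\|^2\le\Big(1-\frac4{t'}\Big)\frac A{t'}+\frac{16\kappa A}{nt'}+\frac{32V}{\mu^2t'^2}+\frac{256\kappa^2A}{t_0t'^2}.$$
For large $n$ we have $t'\le n/(16\kappa)$, so each of the last three terms is at most $A/t'^2$. The total is at most $A/t'-A/t'^2\le A/(t'+1)$. ∎

**Proof of Proposition 3.** Take $\gamma\le\min\{1/(32\kappa),1/(10K)\}$, and first analyze the algorithm without redrawing. Since $\sum_{t\le n}1/(4\sqrt{nt})\le1/2$, we always have $1/(2n)\le p_0\le1/n$.

Put $\theta=m/n$ and $E_j=n^{-j}(\theta^j+1/\ell)$, with $\theta^0=1$. We claim that at the start of pass $j$:

- $(g,p,w)$ has level $\lesssim n^{1-j}$;
- $\mathbb E\|e_i\|^2\lesssim E_{j-1}$ for every $i\in U$.

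For $j=1$, both statements follow from Condition 4 and the bound on the diameter.

Suppose they hold for $j$. By Lemma 3, iterate $t$ of step 1 has mean squared error $\lesssim n^{1-j}/t$, and its output has mean squared error $\lesssim n^{-j}$. At most one record is first drawn at each time. Hence, after steps 2 and 3,
$$\mathbb E\sum_{i\notin U}\frac{\|e_i\|^2}{n^2p_i}\lesssim\sum_{t\le n}\frac{n^{1-j}}t\cdot\frac{\sqrt{nt}}{n^2}+n^{-j}\lesssim n^{-j}.\tag{8}$$
In step 4 we have $p'\ge p/2$, and $p_i'\ge1/(2m)$ on $U$. Its input therefore has level $\lesssim n^{-j}+\theta^2E_{j-1}$. Since $m\lesssim\ell$, its output satisfies
$$\mathbb E\|w-w^*\|^2\lesssim\frac{n^{-j}}\ell+\frac{\theta E_{j-1}}n\lesssim E_j.$$
Step 5 then makes $\mathbb E\|e_i\|^2\lesssim E_j$ on $U$. These entries add $O(\theta E_j)=O(n^{-j})$ to (8), which proves the claim for $j+1$. The final error is $\lesssim E_K\lesssim r(N)$ by (2).

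It remains to count queries. Steps 1 and 2 together query each record outside $U$ exactly once. The total is thus at most $Kn-m+K\ell+W$, where $W$ counts the draws from $U$ in step 1 over all passes.

We have $\mathbb EW\le K\gamma m$, so $W\le2K\gamma m$ with probability at least $1/2$. On that event $K\ell+W\le5K\gamma M\le M/2$, and the budget is met by (2). Conditioning on meeting the budget therefore at most doubles the expected error. ∎

## C PROOFS OF THE QUERY LOWER BOUNDS

Each term of $P_i$ has the form $\delta s^2\Psi(x_j/s,(x_{j-1}-c_{j-1})/s)$, where $s\le1$ and the first two derivatives of $\Psi$ are bounded by absolute constants. So $P_i$ has gradient and Hessian $O(K\delta)$, and $\|w\|^2/2-P_i$ satisfies Conditions 1–4 for small $\delta$.

Because $\|c_j\|\le\delta s_{j-1}$, every cutoff equals one near $(c_1,\dots,c_K)$. The gradient of the average loss vanishes there, so this point is the minimizer, with unused coordinates equal to zero.

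### C.1 Proof of Lemma 4

Fix $j$. Condition on the algorithm's coins and on all randomness other than $u_{1j},\dots,u_{nj}$. Consider a modified run in which every term involving $c_j$ is deleted. It makes the same queries as the true run, up to and including the first one that opens gate $j$.

In the modified run, call a record *exposed* once it has been queried at or after time $\tau_{j-1}$. The answers depend on $u_{ij}$ only for exposed $i$. Given the history and the exposed vectors, the unexposed vectors therefore remain independent and uniform.

Suppose at least $m$ records are unexposed before some query, and condition on the vectors of all but $m$ of them. The query opens gate $j$ only if the sum of the remaining $m$ vectors lies in a specified ball of radius $\delta\sqrt m$.

The coordinates of this sum are independent and log-concave, with variance $m/(3q)$. A log-concave density on the line is bounded by the reciprocal of its standard deviation. The ball has volume at most $(2\pi e\,\delta^2m/q)^{q/2}$. So the probability is at most
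$$(3q/m)^{q/2}(2\pi e\,\delta^2m/q)^{q/2}=(6\pi e\,\delta^2)^{q/2}\le2^{-q}.$$
A union bound over gates and queries proves the lemma. By the choice of $q$, it also holds for a chain of length $K+1$. ∎

On the event of the lemma, $\tau_j>1+j(n-m)$ for all $j\ge1$. If $N\le K(n-m)$, the output therefore misses gate $K$. Thus
$$N\le K(n-m)\quad\Longrightarrow\quad\text{error}\gtrsim s_K^2\asymp(m/n^2)^K,\tag{9}$$
and the same holds with $K+1$ in place of $K$.

### C.2 The Two-Chain Instance

Let $\gamma_0>0$ be a small absolute constant, fixed in C.3. Suppose $N\le Kn+m$, and choose $m$ and a bias $h>0$ such that, as $n\to\infty$,
$$m\le\frac{\gamma_0n}2,\qquad\frac{10^4}n\le h^2\le\frac1{1600(K+1)m},\qquad qh^2\Big(\frac nm\Big)^{K-1}\to0.\tag{10}$$

Take two independent chains of length $K$ on disjoint coordinates. The first has threshold $m$. The second, marked with primes, has threshold $m'=\lfloor\gamma_0n/(2K)\rfloor$. Add one scalar coordinate $y$, and put
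$$s=s_{K-1},\qquad s'=s'_K\asymp n^{-K/2},\qquad b=\delta s',\qquad\nu=bh\sqrt n/100,$$
$$\xi=(x_{K-1}-c_{K-1},\,x'_K,\,y),\qquad\zeta=\xi-(0,c'_K,0).$$
For $K=1$, omit the first block of $\xi$ and $\zeta$. The losses are
$$f_i=\frac{\|w\|^2}2-P_i-P'_i-\nu\langle z_i,(s,\xi)\rangle\chi(\xi/s)-v_iS,\qquad S=b\,y\,\chi(\zeta/s').$$
Call the last two terms the *mask* and the *signal*. The coordinates of the $z_i$ are independent, with density $\cos^2(\pi z/2)$ on $[-1,1]$. The $v_i$ are independent signs. Their mean is $0$ under hypothesis $H_0$ and $h$ under hypothesis $H_1$.

**The losses are admissible.** Since $s^2\asymp(m/n^2)^{K-1}$, condition (10) gives
$$\frac{\nu^2q}{s^2}\lesssim qh^2\Big(\frac nm\Big)^{K-1}\to0,\qquad\frac{n^{-K}}{s^2}\lesssim\frac1n\Big(\frac nm\Big)^{K-1}\to0.\tag{11}$$
The mask therefore has gradient and Hessian $o(1)$. Those of the signal are $O(\delta)$. So Conditions 1–4 hold for small $\delta$ and large $n$. Also $s'\le s/8$, so Lemma 4 applies to both chains.

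**A good event.** Let $\bar z_y$ be the $y$-coordinate of $\bar z$. Let $\mathcal G$ be the event that the conclusion of Lemma 4 holds for both chains and that
$$\|c'_K\|\le s/4,\qquad\nu\|\bar z\|\le b,\qquad|\nu\bar z_y+b\bar v-b\,\mathbb Ev_1|\le bh/4.$$
The first inequality fails with probability $o(1)$, by (11) and $\mathbb E\|c'_K\|^2\lesssim n^{-K}$. So does the second, since $\mathbb E\,\nu^2\|\bar z\|^2\lesssim qh^2b^2$. The centered variable in the third has variance at most $(\nu^2+b^2)/n\le2b^2h^2/10^4$, so it fails with probability below $0.01$. Hence $\Pr(\mathcal G)\ge0.96$ under both hypotheses.

**The minimizer.** Start from the point with blocks $c_j,c'_j$ and $y=0$. Displace the $\xi$-coordinates by the corresponding coordinates of $\nu\bar z$, and add $b\bar v$ to $y$. On $\mathcal G$ the displacement is at most $2\delta s'$, so all cutoffs equal one near the resulting point. The gradient of $F$ vanishes there. In particular, on $\mathcal G$,
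$$x_K^*=c_K,\qquad|y^*-b\,\mathbb Ev_1|\le bh/4.\tag{12}$$

### C.3 Testing the Bias

Before time $\tau_{K-1}$, the mask and the signal do not affect any answer. Among the queries from that time on, call the first to each record a *first visit*, and all others *repeats*.

**Lemma 6.** *Under (10), for every algorithm there is a hypothesis under which the following has probability at least $0.4$: the event $\mathcal G$ holds, and the algorithm either makes more than $(K+1)m$ repeats or has $\|w-w^*\|\ge bh/4$.*

**Proof.** We build a test of $H_0$ against $H_1$ that knows both chains and simulates the algorithm. It aborts at once if $\|c'_K\|>s/4$.

Regard $S$ as a function of $\xi$. At a query point, define
$$\beta=\big((S-\langle\nabla S,\xi\rangle)/s,\ \nabla S\big).$$
The affine function $\langle\beta,(s,\cdot)\rangle$ has the same value and gradient as $S$ at that point. If $\beta\ne0$, then $\|\zeta\|<s'$, so $\|\xi\|<s/2$ and the cutoff of the mask is locally one. Moreover, $\|\beta\|\le C_0b$ for an absolute constant $C_0\ge1$.

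At a first visit to record $i$, give the test
$$Z_i=z_i+v_i\beta/\nu .$$
This determines the answer. If $\beta\ne0$, the mask and signal together have the value and gradient of $\nu\langle Z_i,(s,\cdot)\rangle$. If $\beta=0$, the signal contributes nothing and $Z_i=z_i$. At a repeat, give the test $v_i$, which also determines $z_i$.

The test aborts rather than exceed $(K+1)m$ repeats, or $\gamma_0n$ first visits with $\beta\ne0$. If it aborts it guesses $H_0$. Otherwise it guesses $H_1$ exactly when the algorithm's output has $y>bh/2$.

We bound the Kullback–Leibler divergence of its observations under $H_1$ from those under $H_0$. We use the chain rule, and bound each conditional term by the chi-square divergence.

*First visits.* Let $\varphi_\pm$ be the densities of $z_i\pm\beta/\nu$. The chi-square divergence of $Z_i$ is
$$\frac{h^2}2\int\frac{(\varphi_+-\varphi_-)^2}{\varphi_++\varphi_-}\le h^2\int(\sqrt{\varphi_+}-\sqrt{\varphi_-})^2\le h^2\,\frac{\pi^2}4\Big\|\frac{2\beta}\nu\Big\|^2\le\frac{10^4\pi^2C_0^2}n.$$
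The middle step uses subadditivity of squared Hellinger distance over coordinates, together with $\int_{-1}^1(\frac d{dz}\cos\frac{\pi z}2)^2dz=\pi^2/4$. Visits with $\beta=0$ contribute nothing. Taking $\gamma_0=10^{-6}/(\pi^2C_0^2)$, first visits contribute at most $0.01$ in total.

*Repeats.* Given the history, the odds of an unrevealed $v_i$ under the two hypotheses differ by the factor $(1+h)/(1-h)$. The conditional likelihood ratio is thus within $4h$ of one. Each repeat contributes at most $16h^2$, for a total of at most $0.01$ by (10).

By Pinsker's inequality, the total variation distance is at most $0.1$. So the test errs with probability at least $0.45$ under one of the hypotheses.

On $\mathcal G$, a query with $\beta\ne0$ opens gate $K$ of the second chain. There are at most $N-K(n-m')\le m+Km'\le\gamma_0n$ such queries. If the algorithm also makes at most $(K+1)m$ repeats and has $\|w-w^*\|<bh/4$, the test does not abort, and by (12) it is correct. The lemma follows because $0.45-0.04\ge0.4$. ∎

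### C.4 Proof of Proposition 4

Let $c>0$ be a sufficiently small constant. There are three cases.

*Case $k\le-\omega$.* Apply (9) with $m=\lfloor|k|/K\rfloor$.

*Case $k>cn$.* Apply (9) with length $K+1$ and $m=\lfloor n/(2K+2)\rfloor$. The error is $\gtrsim n^{-K-1}\asymp r(N)$.

*Case $-\omega<k\le cn$.* Take $m=\lceil\max\{k,\omega\}\rceil$ and $h^2=1/(1600(K+1)m)$. The inequalities in (10) hold for small $c$, and the limit holds because
$$qh^2(n/m)^{K-1}\lesssim q\,n^{K-1}/\omega^K=q\,n^{-1/(K+1)}\to0.$$

Suppose that $\mathcal G$ holds and the output opens gate $K$ of the first chain. The queries from time $\tau_{K-1}$ on number at most
$$N-(K-1)(n-m)\le n+Km,$$
and they touch more than $n-m$ records. So there are at most $(K+1)m$ repeats.

By Lemma 6 and (12), under one hypothesis we therefore have $\|w-w^*\|\ge\min\{s_K,bh/4\}$ with probability at least $0.4$. Finally, $b^2h^2\asymp n^{-K}/m$, while $m\ge\omega$ gives
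$$s_K^2\asymp n^{-K}(m/n)^K\ge n^{-K}/m.$$
The error is thus $\gtrsim n^{-K}/m\asymp r(N)$. ∎

### C.5 Proof of Proposition 5

Take $N=Kn$, $m=\lceil n^{(K-1)/K}\rceil$ and $h=1/(\sqrt m\log n)$. Then (10) holds for large $n$, its last expression being $O(1/\log n)$.

On $\mathcal G$, at most $(K-1)m$ queries come at or after $\tau_{K-1}$ and before the last epoch. The queries of the last epoch go to distinct records. So there are at most $(K-1)m$ repeats, and Lemma 6 gives error
$$\gtrsim b^2h^2\asymp n^{-(K+1)+1/K}/\log^2n.\qquad∎$$

## D PROOF OF LEMMA 5

Let $n_0=\min\{n,\lfloor\sqrt{d/\epsilon}\rfloor\}$, so that $n_0\ge100$. Draw $\vartheta$ uniformly from $[-1,1]^d$. Given $\vartheta$, draw $X_1,\dots,X_{n_0}\in\{\pm1\}^d$ independently, with independent coordinates and mean $\vartheta$. Set $X_i=0$ for $i>n_0$, and let
$$f_i(w)=\frac{\|w\|^2}2-\frac{\langle X_i,w\rangle}{2\sqrt d}.$$
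Then $w^*=n_0\hat X/(2n\sqrt d)$, where $\hat X$ is the mean of the first $n_0$ vectors.

Multiply the algorithm's output by $2n\sqrt d/n_0$ and clip it to $[-1,1]^d$. Call the result $A$, and let $E=\mathbb E\|A-\vartheta\|^2$. The fingerprinting lemma [4, 14], summed over coordinates, states that every $[-1,1]^d$-valued estimator in this model satisfies
$$\sum_{i\le n_0}\mathbb E\langle A-\vartheta,X_i-\vartheta\rangle\ge d/3-E.$$

Let $A^{(i)}$ be the output when $X_i$ is resampled. Then $\langle A^{(i)}-\vartheta,X_i-\vartheta\rangle$ has mean zero and second moment at most $E$. Since $\alpha\ge2$, the chi-square divergence between outputs on neighbors is at most $e^\epsilon-1\le2\epsilon$. By Cauchy–Schwarz, each summand above is at most $\sqrt{2\epsilon E}$.

It follows that $d/3\le E+\sqrt{2dE}$, and so $E\ge d/25$. Since $\mathbb E\|\hat X-\vartheta\|^2\le d/100$, the triangle inequality gives $\mathbb E\|A-\hat X\|^2\ge d/100$. Undoing the scaling, the error is at least
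$$\frac{n_0^2}{400n^2}\gtrsim\min\Big\{1,\frac d{\epsilon n^2}\Big\}.\qquad∎$$
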